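# Half a Ballot: The Worst-Case Threshold for Learning Restricted Markov Trees from Contiguous Fragments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The restricted Markov tree of Doucette and Cohen ranks $m$ candidates one at a time, using weights that depend on the previous $k$ choices. It was designed to be trained on contiguous pieces of ballots. We ask how long the pieces must be when each agent reveals one fragment of $\ell$ consecutive entries, and the learner must approximate the ballot distribution in total variation for all parameter values.

For fixed $k$ and constant accuracy, the threshold is half a ballot. Polynomially many fragments suffice if $2\ell\ge m+k$. Below this point every estimator needs $2^{\Omega(m-2\ell)}$ fragments, even if $k=1$ and the position of each fragment is known. With known positions and $\ell\ge(m+2k)/3$, we match this bound up to the constant in the exponent and a polynomial factor. With unknown positions and $\ell\le m/2-K\sqrt m$, for an absolute constant $K$, no sample size suffices. Both lower bounds also hold for finding a Condorcet winner.

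## 1. INTRODUCTION

A group that votes over many alternatives can rarely collect a complete ranking from each member. One remedy is to fit a model of the group's preferences, fill in the missing parts of the ballots, and then apply a voting rule [2, 4]. The outcome is trustworthy only if the incomplete ballots say enough about the model.

Doucette and Cohen [3] proposed the *restricted Markov tree* for this purpose. An agent's next choice depends on its previous $k$ choices, subject to the restriction that no candidate is ranked twice. Their training procedure uses top-orders and contiguous subsequences of length $k+1$, which would be enough for an ordinary Markov chain.

Their Theorem 1 bounds the data needed to estimate a parameter. Its proof uses only the ballots that *begin* with the relevant context, so the requirement grows when that beginning is unlikely. The worked example after the theorem counts every window of a ballot as an observation. This suggests a natural improvement: a guarantee that uses windows from anywhere in a ballot and does not deteriorate when some parameters are small.

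We determine when such a guarantee is possible. Suppose each agent reveals one window of length $\ell>k$, at a uniformly random position. Put
$$g=\max(0,\;m-2\ell+k).$$
For fixed $k$ and accuracy $1/4$, we prove the following.

* If $g=0$, polynomially many fragments suffice, even if interior fragments come without their positions (Theorem 4).
* Every estimator needs $2^{\Omega(g)}$ fragments, even with positions (Theorem 1). With positions, $\mathrm{poly}(m)\,2^{O(g)}$ suffice when $\ell\ge(m+2k)/3$ (Theorem 4). Thus the sample size with positions is polynomial exactly when $g=O(\log m)$.
* Without positions, no sample size works for all parameter values once $\ell\le m/2-K\sqrt m$. The requirement must grow as a power of the reciprocal of the smallest parameter (Theorem 2).
* The exponential and the impossibility bounds persist if the learner only has to name a Condorcet winner (Theorem 5).

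All the hard instances are first-order trees. A model that remembers one candidate can therefore require windows of almost $m/2$ candidates.

## 2. BACKGROUND

Building a ranking by repeated choice goes back to Luce [9] and Plackett [12], and has been extended to richer choice rules [14]. When a top-order is observed, the set of candidates available at each choice, called the *menu*, is known. An interior fragment hides the menu. The closest work is [3], and we know of no earlier lower bound for learning its model from fragments.

A single Luce rule can be fitted from aggregate choice frequencies if the distribution of menus is known [6, 11]. This problem is equivalent to matrix scaling [13], whose stability has been studied in [8, 10]. Part (a) of our Lemma 2 is an elementary statement of this kind, and we claim no novelty for it. In our setting, the menu distribution must itself be inferred from earlier steps, so errors compound. Part (b) of the lemma controls the compounding through mutual information.

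Distributions on sequences can be learned from local marginals when conditional dependence decays quickly with distance [7]. The ban on repetition can destroy this decay.

Our exponential lower bound borrows an idea from local search. Kaznatcheev, Cohen and Jeavons [5] showed that three-valued variables interacting along a path can admit exponentially long sequences of improving moves. We construct such a sequence and let two trees orient its moves in opposite directions. We also use Le Cam's two-point argument and minimum-distance estimation [1, 16].

## 3. MODEL

The set of candidates already ranked acts as a memory. In our examples, the top of a ballot removes some candidates and leaves a few others. The middle of the ballot then makes one real choice among those left. A fragment from the middle shows which candidates were picked, but does not show which pick was the real choice.

### 3.1 Formal Description of the Model

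Let $C$ be a set of $m$ candidates. A *positive tree of order $k$* has a *row* of weights $\theta_{S,c}>0$, $c\in C$, summing to one, for each sequence $S$ of at most $k$ candidates. It generates a ballot $X_1,\dots,X_m$ as follows. At step $t$, the *context* $S$ consists of the last $\min(k,t-1)$ entries, and the menu $A$ consists of the unranked candidates. Candidate $c\in A$ is chosen with probability $\theta_{S,c}/\sum_{a\in A}\theta_{S,a}$. A first-order tree has a *root* row for the empty context and one row for each candidate. It is also a tree of every higher order.

Fix $k<\ell\le m$, and let $W_i=(X_i,\dots,X_{i+\ell-1})$ be the $i$th *window*. Each observation uses a fresh ballot and an independent uniform index $i\in\{1,\dots,m-\ell+1\}$.

* A *located fragment* is the pair $(i,W_i)$.
* An *unlocated fragment* is $W_i$, together with flags saying whether it is the first or the last window.

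Write $d$ for total variation distance. A learner has *accuracy $\varepsilon$* if, for every positive tree of the given order, with probability at least $2/3$ it outputs a distribution within $\varepsilon$ of the ballot distribution. Logarithms written $\log$ have base two. The letter $K$ denotes a sufficiently large absolute constant.

**The two-point argument.** Suppose no output is correct for both of two trees, and their fragment distributions are at distance at most $\beta$. A successful learner separates the two laws of $N$ fragments by $1/3$. These laws are at distance at most $N\beta$, so
$$N\ge 1/(3\beta).\tag{1}$$
At accuracy $1/4$, this applies whenever the ballot distributions are more than $1/2$ apart.

**Priority trees.** We describe examples using rows of the form
$$G_1\triangleright G_2\triangleright\cdots,$$
where the *tiers* $G_h$ are disjoint sets of weighted candidates. Such a row finds the first tier containing an available candidate, and chooses among that tier's available members in proportion to their weights. Weights equal one unless specified. Unlisted candidates form a last tier. These are conditional probability systems in the sense of [15].

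Multiplying the weights in tier $h$ by $\zeta^h$ and normalizing gives a positive tree. As $\zeta\to0$, its ballot distribution converges to that of the priority tree. We call this operation *smoothing*. It transfers our lower bounds to positive trees.

Both examples use $n$ *stations*, each containing three candidates called *tokens*. A *template* $D=(D_1,\dots,D_n)$ specifies a subset of the tokens at each station. We regard it as a word over an alphabet of eight letters. A family of templates is *regular* if it consists of the words of length $n$ accepted by a deterministic finite automaton that does not depend on $n$.

**LEMMA 1.** *Let $\mathcal D$ be a nonempty regular family. One can add $O(n)$ candidates called helpers, one of them designated the exit, and specify*

* *the root row and the rows of all helpers other than the exit, and*
* *initial tiers, consisting of helpers, for each token,*

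*so that the following holds however the tree is completed. The ballot begins with a sequence $O(D)$, where $D$ is uniform on $\mathcal D$. This sequence consists of all the helpers and exactly the tokens outside $D$, and it ends with the exit.*

*Each specified row has $O(1)$ tiers, with weights in $[1/|\mathcal D|,1]$. Any larger number of helpers may also be used.*

We call $O(D)$ the *opening*. The idea is to draw a template by walking through a graph of helpers, and then scan the graph backwards to see which nodes were used.

PROOF. For each $i$, consider the automaton transitions used at step $i$ by some word of $\mathcal D$. Replace each such transition by a chain of three nodes, one for each token of station $i$. Label a node with its token if that token is absent from the letter being read. Join the end of each chain to the starts of the chains that can follow it.

Choose the first chain, and each later chain, with probability proportional to its number of accepting completions. The resulting walk spells a uniform $D\in\mathcal D$. Its labels are the tokens outside $D$, each appearing once.

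Number the nodes $v_1,\dots,v_w$ so that edges increase the index. Add helpers $u_0,\dots,u_w$, with $u_0$ as the exit. The root starts the walk. For $i\ge1$, use the rows
$$v_i:\ \{\text{successors of }v_i\}\triangleright u_w\triangleright u_{i-1},\qquad\quad u_i:\ v_i\triangleright \mathrm{label}(v_i)\triangleright u_{i-1}.$$
Successors carry the probabilities of the walk, and empty tiers are omitted. The initial tiers of a token $t$ are the singletons $u_{i-1}$ with $\mathrm{label}(v_i)=t$, in decreasing order of $i$. Each token labels $O(1)$ nodes.

The ballot follows the walk to its end and then ranks $u_w$. We claim that on reaching $u_i$ it has ranked every $u_j$ and $v_j$ with $j>i$, and no $u_j$ with $j<i$. This holds for $i=w$. For the inductive step there are two cases.

* If $v_i$ was not on the walk, it is ranked next. Its successors and $u_w$ are already ranked, so $u_{i-1}$ follows.
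* If $v_i$ was on the walk, its label, if any, is ranked next. Then $u_{i-1}$ follows, since every earlier entry in that token's row is already ranked.

Thus the ballot reaches $u_0$ having ranked all the helpers and precisely the labels on the walk. To use more helpers, attach a deterministic chain after $u_0$ and make its last member the exit. ∎

After the opening, the initial tiers of the tokens are exhausted. Below, the *rule* of a token means the rest of its row.

### 3.2 Convergence Rates and Consistency

#### 3.2.1 Located Fragments

**THEOREM 1.** *Let $\ell\ge2$ and $n=\lfloor(m-2\ell)/K\rfloor\ge2$. There are two first-order priority trees whose ballot distributions have disjoint supports, but whose laws of $W_i$ are within $2^{-n}$ for every $i$. Consequently, learning positive first-order trees with accuracy $1/4$ requires at least $2^n/3$ located fragments.*

We list exponentially many words so that consecutive words differ in one letter. The opening selects a consecutive pair. One tree then writes the later word and the other writes the earlier word. The written word has almost the same distribution in both cases. Table 1 shows the case $n=2$.

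| Available at station 1 | Available at station 2 | Word under $T^-$ | Word under $T^+$ |
|---|---|---|---|
| $-,\,0$ | $+$ | $(-,+)$ | $(0,+)$ |
| $0$ | $0,\,+$ | $(0,+)$ | $(0,0)$ |
| $0$ | $-,\,0$ | $(0,0)$ | $(0,-)$ |
| $0,\,+$ | $-$ | $(0,-)$ | $(+,-)$ |
| $+$ | $-,\,0$ | $(+,-)$ | $(+,0)$ |
| $+$ | $0,\,+$ | $(+,0)$ | $(+,+)$ |

**Table 1:** The trees disagree on every template, yet the last two columns share five of their six entries.

PROOF. *The words.* Name the tokens at each station by the symbols $-1,0,+1$. Put $\phi(0)=-1$ and $\phi(\pm1)=+1$. For a word $x\in\{-1,0,+1\}^n$, set $x_0=1$ and define
$$y_i=\phi(x_{i-1})\,x_i .$$
The map $x\mapsto y$ is a bijection, and $y_i=0$ exactly when $x_i=0$. Changing only $x_j$, between zero and a nonzero value, changes $y_j$, negates $y_{j+1}$ if $j<n$, and preserves all other coordinates of $y$.

Traverse the binary tree of strings $u\in\{0,+\}^{\le n}$ in preorder, visiting child $0$ before child $+$. Assign to $u$ the word $y$ formed by the first $n$ letters of $(u,-,+,+,\dots)$. Truncated to length $n$, every step of the traversal has one of two forms, with $|u|<n$:
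$$\begin{aligned}
\text{first kind:}\quad &(u,-,+,+,\dots)\ \longrightarrow\ (u,0,-,+,\dots),\\
\text{second kind:}\quad &(u,0,+,+,\dots)\ \longrightarrow\ (u,+,-,+,\dots).
\end{aligned}$$
Each $u$ with $|u|<n$ gives one step of each kind. With $j=|u|+1$, the step increases $y_j$ by one and negates $y_{j+1}$. It therefore changes only $x_j$. We obtain words $x^0,\dots,x^M$, where $M=2^{n+1}-2$, with
$$x^0=(-,+,\dots,+),\qquad x^M=(+,+,\dots,+).$$

*The templates.* Step $s$ defines the template $D_i=\{x_i^{s-1},x_i^s\}$. Exactly one station $j$, the *free* station, has two tokens. These $M$ templates can be described as follows.

* For $i<j$, the single symbol $x_i$ is $0$ or $\phi(x_{i-1})$.
* At station $j$, the pair is $\{-\phi(x_{j-1}),0\}$ for the first kind and $\{0,\phi(x_{j-1})\}$ for the second.
* If $j<n$, the next symbol is $+1$ for the first kind and $-1$ for the second. All later symbols are $+1$.

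A fixed automaton checks these conditions, so Lemma 1 applies.

*The trees.* Add two chains $a_1,\dots,a_{\ell-1}$ and $b_1,\dots,b_{\ell-1}$, in which each member gives top priority to the next. The exit leads to $a_1$, and the rule of each token at station $n$ leads to $b_1$. Treat $a_{\ell-1}$ as a token with symbol $1$ at station $0$.

In $T^+$, a token with symbol $x_{i-1}$ prioritizes the tokens of station $i$ in decreasing order of $\phi(x_{i-1})x_i$. In $T^-$ it uses increasing order. We have used $2(\ell-1)+O(n)$ candidates. For large $K$ this is at most $m$, and the remaining candidates become extra helpers.

Given the template $D$ of step $s$, the ballot is
$$O(D),\quad a_1,\dots,a_{\ell-1},\quad \text{word},\quad b_1,\dots,b_{\ell-1},\quad \text{leftover token}.$$
The word is $x^s$ under $T^+$ and $x^{s-1}$ under $T^-$. The leftover is the other token of the free station. Since the opening determines $s$, the two supports are disjoint.

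*The windows.* All five parts have fixed lengths. A window meets at most one of the opening, the word and the leftover, so we may compare these parts separately.

The opening has the same law in both trees. The word is uniform on $x^1,\dots,x^M$ in one tree and on $x^0,\dots,x^{M-1}$ in the other, giving distance $1/M$.

For the leftover, fix $j$ and list the successive values $c_0,\dots,c_p$ taken by coordinate $j$, recording only changes. The leftovers from this station are $c_0,\dots,c_{p-1}$ under $T^+$ and $c_1,\dots,c_p$ under $T^-$. We have $c_0=c_p$ unless $j=1$. The distance is therefore $1/M$ again.

Finally, $1/M\le2^{-n}$. Smoothing and (1) give the sample bound. ∎

The two trees in this example disagree on a concrete imputation task. Given a top-order that stops just before the free station, each is certain of the next candidate, and they name different candidates.

#### 3.2.2 Consistency without Positions

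The list of words above has two ends, which is why the trees can eventually be distinguished. When positions are hidden, a list can be closed into a cycle.

**THEOREM 2.** *Let $2\le\ell\le m/2-K\sqrt m$. There are two first-order priority trees whose ballot distributions have disjoint supports and whose unlocated fragments have the same law.*

*Moreover, for $0<\gamma\le m^{-K}$, accuracy $1/4$ requires at least $\gamma^{-1/K}$ unlocated fragments, even over first-order trees with all parameters at least $\gamma$. In particular, no sample size suffices for all positive trees.*

We place about $2\sqrt m$ stations on a ring. A ballot travels once around the ring, starting opposite its free station. At that station, one tree copies the previous station's bit and the other complements it. A corridor of candidates carries the bit from one station to the next, through the direction in which it is traversed.

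PROOF. Put $r=\lfloor\sqrt m\rfloor$ and $n=2r+1$, and index the stations modulo $n$. Station $i$ has tokens $0_i$, $1_i$ and $*_i$. For each $j$, define two templates in which station $j$ is free and retains all three tokens.

* In $D_j'$, station $j-1$ retains only $1_{j-1}$.
* In $D_j''$, station $j+1$ retains only $1_{j+1}$.

Every other station $i$ retains only $0_i$. These $2n$ templates form a regular family, so Lemma 1 applies.

Give each station a corridor $s_{i,1},\dots,s_{i,L}$. Take $L$ as large as the total of $m$ candidates permits, and make the fewer than $n$ spare candidates into helpers. Then $n(L+1)=m-O(\sqrt m)$ and $L=O(\sqrt m)$. For large $K$, the hypothesis gives $r,L\ge2$ and
$$(r-1)(L+1)\ge\ell.\tag{2}$$

The rows are as follows.

* The exit's first tier consists of all the tokens $*_i$.
* The rule of $*_j$ has first tier $\{0_{j-r},1_{j-r}\}$.
* The rule of $0_i$ leads to $s_{i,1}$, and that of $1_i$ leads to $s_{i,L}$.
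* Each corridor member has its neighbours in that corridor as its first tier.
* In $T^+$, the row of $s_{i,L}$ continues with $0_{i+1}\triangleright1_{i+1}$, and that of $s_{i,1}$ continues with $1_{i+1}\triangleright0_{i+1}$. In $T^-$ both orders are reversed.

Call a bit token followed by its corridor a *block*. A corridor is traversed forwards after bit $0$ and backwards after bit $1$. For a template $D$ with free station $j$, the ballot is therefore
$$O(D),\quad *_j,\quad \text{blocks }j-r,\dots,j+r,\quad\text{leftover token}.$$
At station $j$, the tree $T^+$ copies the preceding bit and $T^-$ complements it. All other bits are forced. The opening determines $D$, so the supports are disjoint. The outcomes are:

| Template | Stations with bit 1 under $T^+$ | Leftover under $T^+$ | Stations with bit 1 under $T^-$ | Leftover under $T^-$ |
|---|---|---|---|---|
| $D_j'$ | $\{j-1,j\}$ | $0_j$ | $\{j-1\}$ | $1_j$ |
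| $D_j''$ | $\{j+1\}$ | $1_j$ | $\{j,j+1\}$ | $0_j$ |

All templates and positions are equally likely. It thus suffices to show that the two trees produce the same multiset of flagged windows. There are three kinds.

*Windows starting in the opening or at $*_j$.* These include the first window. By (2), they end before block $j$. They therefore agree for each template.

*The last window.* By (2), it consists of the leftover and part of blocks $j+2,\dots,j+r$, all of which have bit $0$. It depends only on $j$ and the leftover. The table shows that the multisets agree for each $j$.

*Windows lying within the blocks.* Join block $j+r$ to block $j-r$ to make a circular sequence. This circle depends only on the set of stations with bit $1$. In either tree, that set runs once through every singleton and once through every adjacent pair. Hence the multisets of circular windows agree. To obtain the actual windows, we delete those that cross the join. By (2), the deleted windows avoid block $j$, so they agree for each template.

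This proves the first assertion.

For the second, let $h_0$ be a constant bounding the number of tiers in any row. All weights within tiers lie in $[1/m,1]$. After smoothing with parameter $\zeta<1$, every parameter is at least $\zeta^{h_0}/m^2$. Each step leaves the first available tier with probability at most $m^2\zeta$, so each ballot distribution moves by at most $m^3\zeta$.

Take $\zeta=(m^2\gamma)^{1/h_0}$. For large $K$ and $\gamma\le m^{-K}$, we have $6m^3\zeta\le\gamma^{1/K}\le1$. The smoothed ballot distributions are at distance at least $2/3$, and their fragment laws are within $2m^3\zeta$. Now (1) gives $N\ge\gamma^{-1/K}$. ∎

The two priority trees also have the same expected count of every shorter contiguous subsequence, since each one either lies in the first window or is a suffix of a later window. The limiting window frequencies used for training in [3] therefore cannot separate them, for any order below $\ell$.

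#### 3.2.3 Upper Bounds

We now show that neither the fraction one half nor the linear exponent in Theorem 1 can be increased.

**THEOREM 3.** *Let $P$ and $Q$ be the ballot distributions of positive trees of order $k$. Suppose their laws of $W_i$ are within $\delta\in(0,1)$ for every $i$.*

*(a) If $g=0$, then $d(P,Q)\le3\delta$. Only the first and last windows are needed.*

*(b) In general, $d(P,Q)\le3m^g\delta$.*

*(c) If $\ell\ge(m+2k)/3$, then $d(P,Q)\le3\delta+200g/\log(1/\delta)$.*

The first window reveals the menus of its choices. So does the last, because each of its menus consists of the entries from that point on. Only $g$ choices lie between these two ranges. At each of them an existing error may be multiplied, but a typically large multiplier requires the choice to reveal much about the hidden menu. We will show that only $2g$ bits can be revealed in total. The next lemma handles a single choice.

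**LEMMA 2.** *Let $A\subseteq C$ be a random nonempty menu, and let $p_A,q_A$ be the choice distributions given by two fixed positive weight vectors. Put*
$$\bar p=\mathbb E\,p_A,\qquad \bar q=\mathbb E\,q_A,\qquad \tau=d(\bar p,\bar q),\qquad e(b)=\mathbb E\,(p_A(b)-q_A(b))_+ .$$
*Draw $B$ from $p_A$. Let $Y=e(B)/(\tau\bar p(B))$, with $Y=0$ if $\tau=0$. Then*

*(a) $\mathbb E\,d(p_A,q_A)=\sum_b e(b)\le(m-1)\tau$;*

*(b) $\mathbb E\log_+Y\le8\,I(A;B)+160$.*

*Here $\log_+x=\log\max(1,x)$, and $I$ is mutual information in bits.*

PROOF. Call the weight vectors $\theta$ and $\theta'$. Put
$$z_b=\ln\frac{\theta'_b}{\theta_b},\qquad Z_A=\ln\frac{\sum_{a\in A}\theta'_a}{\sum_{a\in A}\theta_a},$$
so that $q_A(b)=p_A(b)\exp(z_b-Z_A)$. Say that $s$ *separates* two numbers if exactly one of them is at most $s$. For every real $s$,
$$\sum_{b:\,z_b\le s}(p_A(b)-q_A(b))=\sum_{b:\,z_b>s}(q_A(b)-p_A(b)).$$
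If $s<Z_A$, all terms on the left are nonnegative. Otherwise all terms on the right are. The expectation of either side is at most $\tau$, so
$$\mathbb E\Big[\,|1-\exp(z_B-Z_A)|\cdot\mathbf 1\{s\text{ separates }z_B,Z_A\}\Big]\le\tau.\tag{3}$$
Taking $s=z_b$ gives $e(b)\le\tau$. Also $e(b)=0$ when $z_b$ is maximal. This proves (a).

For (b), assume $\tau>0$. Divide the real line into *cells* $(i\tau,(i+1)\tau]$. For a cell $F$ with right endpoint $s$,
$$\sum_{b:\,z_b\in F}e(b)=\mathbb E\big[(1-\exp(z_B-Z_A))_+\,\mathbf 1\{z_B\in F\}\big]\le2\tau.\tag{4}$$
Indeed, the integrand is at most $\tau$ when $Z_A\le s$, and (3) bounds the contribution from $Z_A>s$.

Let $\Lambda=p_A(B)/\bar p(B)$. We claim that for every positive integer $J$,
$$\Pr(Y>J^4)\le\Pr(\Lambda>\sqrt J)+9/\sqrt J.\tag{5}$$
Since $Y\le1/\tau$, we may assume $\tau J^2\le1$. Call a cell *heavy* if it contains $z_B$ with probability greater than $J^{-3}$, and *light* otherwise. Apply the same names to the candidates in the cell.

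There are at most $J^3$ heavy cells. By (4), $\mathbb E[Y\mathbf 1\{B\text{ heavy}\}]\le2J^3$. Thus
$$\Pr(Y>J^4,\ B\text{ heavy})\le2/J.$$

For $1\le i<J$, let $s_i$ be the least $s$ with $\Pr(z_B\le s)\ge i/J$. These points divide the line into intervals that are open on the left. The interior of each interval has probability at most $1/J$ under the law of $z_B$. The light candidates in each interval therefore have total $\bar p$-mass at most $1/J+J^{-3}\le2/J$.

Let $\mathcal E$ be the event that some $s_i$ separates $z_B$ and $Z_A$, and also $|z_B-Z_A|\ge\tau J^2$. On this event, $|1-\exp(z_B-Z_A)|\ge\tau J^2/2$. Summing (3) over the points $s_i$ gives $\Pr(\mathcal E)\le2/J$.

Let $G_A$ be the set of light candidates $b$ for which $z_b$ lies in the same interval as $Z_A$, or within $\tau J^2$ of $Z_A$. Outside $\mathcal E$, a light $B$ belongs to $G_A$. Moreover,
$$\bar p(G_A)\le 2/J+(2J^2+1)/J^3\le5/J .$$
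Hence $\Pr(B\in G_A,\ \Lambda\le\sqrt J)\le5/\sqrt J$. Adding these bounds proves (5).

Finally, $\mathbb E\log\Lambda=I(A;B)$ and $\mathbb E\log_+(1/\Lambda)\le\mathbb E(1/\Lambda)\le1$. So $\mathbb E\log_+\Lambda\le I(A;B)+1$. Applying (5) with $J=4^i$ gives
$$\mathbb E\log_+Y\le8\sum_{i\ge0}\Pr(\log Y>8i)\le8\big(1+\mathbb E\log_+\Lambda+18\big)\le8I(A;B)+160.\qquad∎$$

PROOF OF THEOREM 3. For two laws of a pair $(U,V)$, the triangle inequality gives
$$d(P_{UV},Q_{UV})-d(P_U,Q_U)\ \le\ \mathbb E_P\,d(P_{V|U},Q_{V|U})\ \le\ 2\,d(P_{UV},Q_{UV}).\tag{6}$$
Let $d_t$ be the distance between the two laws of $(X_1,\dots,X_t)$. It is nondecreasing in $t$, and $d_\ell\le\delta$.

After step $m-\ell+k$, the law of the rest of the ballot depends only on the current context and menu. The context, the menu and the rest of the ballot are all functions of the last window. Since $m-\ell+k\le\ell+g$, the two inequalities in (6) yield
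$$d(P,Q)\le d_{\ell+g}+2\delta.\tag{7}$$
This proves (a).

For (b), fix $\ell<t\le\ell+g$, and let $S$ be the context at step $t$. Consider a hybrid process that follows $P$ for $t-1$ steps and then uses the row of $Q$. Its law of $(S,X_t)$ is within $d_{t-1}$ of the law under $Q$, and hence within $d_{t-1}+\delta$ of the law under $P$.

Apply Lemma 2(a) conditionally on $S$, with the menu distributed as under $P$. Averaging over $S$ and using (6), we get
$$d_t\le d_{t-1}+(m-1)(d_{t-1}+\delta).$$
Thus $d_t+\delta\le m(d_{t-1}+\delta)$. Together with (7), this gives $d(P,Q)\le(2m^g+1)\delta$, proving (b).

For (c), we may assume $g\ge1$. The hypothesis then says that $g+k\le\ell$. Put
$$H=(X_1,\dots,X_g),\qquad V_t=(X_{g+1},\dots,X_t)\quad(\ell\le t\le\ell+g).$$
Each $V_t$ lies within the window $W_{g+1}$ and contains the context for step $t+1$.

For a value $v$ of $V_t$, let $\rho(v)$ be the distance between the conditional laws of $H$ under $P$ and $Q$. For $t<\ell+g$, let $\eta(v)$ be the distance between the conditional laws of $X_{t+1}$. All expectations below are under $P$. By (6),
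$$\mathbb E\rho(V_\ell)\le2\delta,\qquad\mathbb E\eta(V_t)\le2\delta .$$
We track the quantity $\Psi_t=\mathbb E\log(1+\rho(V_t)/\delta)$. Jensen's inequality gives $\Psi_\ell\le\log3$.

*One step.* Fix $V_t=v$, and let $\lambda,\lambda'$ be the two conditional laws of $H$. A value $h$ of $H$ determines the menu, and hence the two choice distributions $p_h,q_h$. Apply Lemma 2 with $H$ drawn from $\lambda$. Comparing $\bar p$ and $\bar q$ with $\sum_h\lambda'(h)q_h$ shows that $\tau\le\eta(v)+\rho(v)$.

For a possible next candidate $b$, put $\alpha(h)=\lambda(h)p_h(b)$ and $\alpha'(h)=\lambda'(h)q_h(b)$. Write $|\alpha|=\bar p(b)$ and $|\alpha'|$ for their total masses. The new conditional laws of $H$ are the normalizations of $\alpha$ and $\alpha'$. Therefore
$$\rho(vb)\le\frac{\sum_h(\alpha(h)-\alpha'(h))_++(|\alpha'|-|\alpha|)_+}{|\alpha|}\le\frac{e(b)}{\bar p(b)}+\xi(b),$$
where
$$\xi(b)=\frac{\sum_h(\lambda(h)-\lambda'(h))_+\,q_h(b)+(|\alpha'|-|\alpha|)_+}{\bar p(b)}.$$
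The mean of $\xi$ under $\bar p$ is at most $\rho(v)+\eta(v)$. With $u=\delta+\rho(v)+\eta(v)$, we obtain
$$\delta+\rho(vB)\le u\cdot\max(1,Y)\cdot\big(2+\xi(B)/u\big),\qquad u\le(\delta+\rho(v))\big(1+\eta(v)/\delta\big).$$
Take logarithms and average over $B$ and $v$. The factors involving $\xi$ and $\eta$ each contribute at most $\log3$, by Jensen's inequality. Lemma 2(b) then gives
$$\Psi_{t+1}\le\Psi_t+8\,I(H;X_{t+1}\mid V_t)+164.\tag{8}$$

*Total information.* By the chain rule, the information terms in (8) sum to $I(H;V_{\ell+g}\mid V_\ell)$. We show that this is at most $2g$.

Generate the $g$ choices using independent unit exponential variables $\omega_{t,c}$. Step $t$ selects the available candidate minimizing $\omega_{t,c}/\theta_{S,c}$, which gives the correct choice probabilities. Fix $\omega$ and $V_\ell$. At each step, examine the candidates in this order, skip those already known to be ranked, and ask of each remaining one whether it occurs in $H$.

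A "yes" discovers a new member of $H$, and happens at most $g$ times in all. A "no" completes a step, and happens $g$ times. Thus $V_{\ell+g}$ has at most $2^{2g}$ possible values given $\omega$ and $V_\ell$. Since $\omega$ is independent of $(H,V_\ell)$,
$$I(H;V_{\ell+g}\mid V_\ell)\le I(H;V_{\ell+g}\mid V_\ell,\omega)\le2g.$$

Summing (8) gives $\Psi_{\ell+g}\le\log3+180g\le200g$. By concavity, $\log(1+\rho/\delta)\ge\rho\log(1/\delta)$ for $0\le\rho\le1$. Hence (6) gives
$$d_{\ell+g}\le\delta+\mathbb E\rho(V_{\ell+g})\le\delta+\frac{200g}{\log(1/\delta)}.$$
Now (7) proves (c). ∎

**THEOREM 4.** *Positive trees of order $k$ can be learned with accuracy $\varepsilon\in(0,1/2)$ from*

*(a) $O(m^{k+3}\varepsilon^{-2}\log(m/\varepsilon))$ fragments, located or unlocated, if $g=0$;*

*(b) $O(m^{k+2g+4}\varepsilon^{-2}\log(m/\varepsilon))$ located fragments, for every $\ell>k$;*

*(c) $m^{k+4}\,2^{O(g/\varepsilon)}$ located fragments, if $g\ge1$ and $\ell\ge(m+2k)/3$.*

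The learner selects, from a finite list of trees, one whose fragments fit the data. The list must approximate every tree, however small its parameters are.

PROOF. Fix $\delta\in(0,1)$, and put $\alpha=\delta/(4m)$ and $\beta=\alpha/(3m)$.

Sort the weights of a row. Wherever two consecutive weights have ratio greater than $m/\beta$, rescale all the smaller weights to make that ratio exactly $m/\beta$. These breaks divide the candidates into groups. Both before and after rescaling, a choice from any menu falls in the heaviest group meeting that menu with probability at least $1-\beta$. Ratios within groups are unchanged. Each choice distribution therefore moves by at most $2\beta$.

Scale the largest weight to one, and round the natural logarithms of the weights down to multiples of $\beta$. This moves each choice distribution by at most another $\beta$. Over $m$ steps, the ballot distribution moves by at most $\alpha$.

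Before rounding, the logarithms lie in $[-m\ln(m/\beta),0]$, and there are at most $2m^k$ rows. So the rounded trees form a list $\mathcal N$ with $\log|\mathcal N|=O(m^{k+1}\log(m/\delta))$.

We use the following standard result [1, 16]. Given $M\ge2$ distributions and $O(\alpha^{-2}\log M)$ samples from an unknown law, one can select, with probability at least $2/3$, a member whose distance from that law is at most $\alpha$ plus three times the distance of the closest member.

Apply this to the fragment laws of $\mathcal N$. From
$$O\big(m^{k+3}\delta^{-2}\log(m/\delta)\big)$$
fragments we obtain a tree whose fragment law is within $4\alpha=\delta/m$ of the truth. Each position has probability at least $1/m$. With located fragments, every window law is therefore within $\delta$. With unlocated fragments, this holds for the first and last windows.

Apply the three parts of Theorem 3 with $\delta=\varepsilon/3$, $\delta=\varepsilon/(3m^g)$ and $\delta=2^{-400g/\varepsilon}$, respectively. ∎

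For fixed $k$ and accuracy $1/4$, Theorems 1 and 4 show that polynomially many located fragments suffice if and only if $\ell\ge m/2-O(\log m)$. For large $m$, fragments covering 51% of a ballot permit learning from polynomially many agents. At 49%, exponentially many agents are needed if positions are known, and no number suffices for all trees if they are not.

## 4. EVALUATION AS A SOCIAL CHOICE SYSTEM

An election might be decided correctly even when the ballot distribution cannot be learned. Positional scores such as Borda's, for example, depend only on the law of each position, and can be estimated directly from located fragments. Rules based on pairwise majorities behave differently.

A *Condorcet winner* of a ballot distribution is a candidate who precedes each rival with probability greater than $1/2$. The Copeland rule, one of those evaluated in [3], elects this candidate whenever one exists.

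**THEOREM 5.** *Consider the task of naming the Condorcet winner, with probability at least $2/3$, for every positive first-order tree that has one.*

*(a) Under the hypotheses of Theorem 1, this requires at least $2^n/3$ located fragments. The bound holds even if the winner precedes each rival with probability at least $1/2+1/80$.*

*(b) If $2\le\ell\le m/2-K\sqrt m$, no number of unlocated fragments suffices.*

We find two tokens whose pairwise comparison differs between $T^+$ and $T^-$. We then add ballots, common to both trees, that make these tokens the only contenders.

PROOF. For tokens $t,t'$, let $\pi^\pm$ be the probability that $t$ precedes $t'$ under $T^\pm$, and let $\Delta=\pi^--\pi^+$. In either construction, the two ballots for a given template differ, as far as tokens are concerned, by swapping the chosen token of the free station with the leftover.

In Theorem 1, let $t$ be token $0$ at station $n-1$, and let $t'$ be token $-1$ at station $n$. Their order changes only when station $n-1$ is free and the template retains $t'$. These are the $2^{n-2}$ steps of the second kind at that station. In each, $T^-$ ranks $t$ before $t'$, while $T^+$ ranks $t$ last. Thus $\Delta=2^{n-2}/M>1/8$.

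In Theorem 2, take $t=1_1$ and $t'=1_2$. Their order changes only for the template $D_1''$, so $\Delta=1/(2n)>0$.

Now modify either construction. In the graph of Lemma 1, add a separate path, starting at a node $v^\circ$, whose labels are all the tokens other than $t$ and $t'$. Add eight further helpers $f_i,f_i'$, for $1\le i\le4$, with rows
$$f_i:\ f_i'\triangleright f_{i+1}',\qquad\quad f_i':\ f_i\triangleright t\triangleright t'\triangleright v^\circ .$$
Here $f_5'$ stands for the first tier of the old root row. Put the tier $\{f_1,f_2\}$ at the front of the row of $t$, and $\{f_3,f_4\}$ at the front of the row of $t'$. The number of helpers required remains $O(n)$, so the change is absorbed by $K$.

Let $\alpha=1/2-(\pi^++\pi^-)/10$, which lies in $[3/10,1/2]$. The new root chooses $f_1'$, $t$ and $t'$ with probabilities $1/5$, $\alpha$ and $4/5-\alpha$. There are three cases.

* A ballot starting with $f_1'$ begins $f_1',f_1,\dots,f_4',f_4$. It then continues as in the original construction.
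* A ballot starting with $t$ begins $t,f_i,f_i',t',f_j,f_j',v^\circ$, with $i$ uniform in $\{1,2\}$ and $j$ uniform in $\{3,4\}$.
* A ballot starting with $t'$ begins $t',f_j,f_j',t,f_i,f_i',v^\circ$, with $i$ and $j$ distributed in the same way.

In the last two cases, the backward scan ranks all remaining tokens before reaching the exit. The trees differ only in priorities among tokens that are consulted after the exit. These ballots therefore have the same law in both trees. In the first case, the eight new helpers simply lengthen the opening. The fragment bounds of Theorems 1 and 2 thus remain valid.

Let $c\notin\{t,t'\}$. Candidate $t$ precedes $c$ in all ballots starting with $t$, and in at least half of those starting with $t'$. It therefore precedes $c$ with probability at least
$$\alpha+\tfrac12\left(\tfrac45-\alpha\right)\ge\tfrac{11}{20}.$$
The same bound holds for $t'$, since $4/5-\alpha\ge3/10$.

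Finally, $t$ precedes $t'$ with probability $\alpha+\pi^\pm/5=1/2\mp\Delta/10$. So $t$ is the Condorcet winner under $T^-$, and $t'$ is the Condorcet winner under $T^+$. In case (a), the margin $\Delta/10$ exceeds $1/80$. These strict inequalities survive sufficiently slight smoothing, and (1) proves both parts. ∎

## 5. CONCLUSION AND FUTURE WORK

For restricted Markov trees of fixed order, a polynomial learning guarantee that holds for all parameter values requires fragments covering essentially half of a ballot, and fragments of length $(m+k)/2$ are enough. For unlocated fragments of length at most $m/2-K\sqrt m$, a dependence on small parameters of the kind found in [3] is unavoidable for every estimator.

The lower bounds concern the worst case, with one fragment per ballot. They do not apply when an agent also reveals which candidates precede its fragment, and they do not imply that typical electorates are hard to learn. The upper bounds concern sample size only, since our estimator searches an exponentially long list.

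Three questions remain open.

1. For unlocated fragments with $m/2-K\sqrt m<\ell<(m+k)/2$, we do not know where a finite sample size first becomes possible, although Theorem 1 still applies.
2. For located fragments with $\ell<(m+2k)/3$, our lower and upper exponents differ by a factor of $\log m$.
3. It is not known whether the rate in Theorem 4(c) can be attained in time polynomial in the sample size.
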